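# A SHARP CUTOFF FOR SENSITIVE DISCOUNT OPTIMALITY AT ORDER N/log N WHEN NONZERO TRANSITION PROBABILITIES ARE BOUNDED BELOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of nested linear programs computes $n$-discount optimal policies for $n=-1,0,1,\dots$, and reaches a Blackwell optimal policy of an $N$-state model by $n=N-2$. We ask how much discounted reward is still at stake at an earlier order. Suppose that the rewards lie in $[0,1]$ and that every nonzero transition probability is at least a fixed $p\le 1/2$. Let $\delta$ be the largest difference between the values of two $n$-discount optimal policies, over all initial states, discount factors and such models. For $n\sim\theta N/\log_{1/p}N$ we prove that $\delta=N^{1/\theta-1+o(1)}$ if $\theta<1$, and $\delta=\exp(-N^{1-1/\theta+o(1)})$ if $\theta>1$. The upper bounds hold for any chain structure, and the lower bounds are attained by completely ergodic models. For the completely ergodic case we also obtain a rule for stopping the nested programs early.

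**Key Words:** Markov decision processes, sensitive discount optimality, Blackwell optimality, nested linear programs, cutoff.

## 1. INTRODUCTION

Consider a Markov decision process (MDP) with a set $S$ of $N\ge2$ states, finite action sets $A(i)$, transition probabilities $p_{iaj}$ and rewards $r_{ia}\in[0,1]$. A stationary, possibly randomized, policy $f$ has a transition matrix $P(f)$, a reward vector $r(f)$ and a discounted value
$$v^\lambda(f)=(I-\lambda P(f))^{-1}r(f),\qquad 0<\lambda<1 .$$
For small interest rates $\rho=(1-\lambda)/\lambda$ the value has the Laurent expansion [10, 12]
$$v^\lambda(f)=(1+\rho)\sum_{k\ge-1}\rho^k y_k(f).$$

**Definition 1.1** *A stationary policy is $(-1)$-discount optimal if it maximizes every component of $y_{-1}$. For $n\ge0$, it is $n$-discount optimal if it is $(n-1)$-discount optimal and maximizes every component of $y_n$ among such policies.*

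A policy is *Blackwell optimal* if it maximizes $v^\lambda$ for all $\lambda$ close enough to one. A deterministic Blackwell optimal policy exists [3], and it is $n$-discount optimal for every $n$. Conversely, $(N-2)$-discount optimality implies Blackwell optimality [10, 13].

Avrachenkov and Altman [2], extending the work of Denardo [6], compute these policies by nested linear programs under the following assumption.

**Assumption 1.1** *The model is completely ergodic: $P(f)$ is irreducible for every stationary $f$.*

Put $A_{-1}(i)=A(i)$ and $r^{(-1)}=r$. The program of order $n$ is
$$\min g\quad\text{s.t.}\quad g+h_i-\sum_j p_{iaj}h_j\ge r^{(n)}_{ia},\qquad i\in S,\ a\in A_n(i). \tag{1}$$
Given an optimal solution $(g,h)$, the truncated set $A_{n+1}(i)$ consists of the actions whose constraints are tight, and $r^{(n+1)}_{ia}=-h_i$. Every policy that uses only actions from $A_{n+1}$ is $n$-discount optimal.

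The algorithm of [2] may run up to order $N-2$. We ask how much its later programs can change the value of the policy, at any discount factor.

**Definition 1.2** *The spread of order $n$ of an MDP is*
$$\delta_n=\sup\|v^\lambda(f')-v^\lambda(f)\|_\infty ,$$
*where the supremum is over all $\lambda\in(0,1)$ and all $n$-discount optimal $f,f'$. We write $\delta(N,n,p)$ for the supremum of $\delta_n$ over completely ergodic $N$-state models with rewards in $[0,1]$ whose nonzero transition probabilities are all at least $p$.*

The spread is nonincreasing in $n$. An $n$-discount optimal policy is within $\delta_n$ of a Blackwell optimal policy at every discount factor. In particular, it is $\delta_n$-optimal wherever the Blackwell optimal policy is discount optimal. Our main result is the following.

**Theorem 1.1** *Fix $p\in(0,1/2]$ and $\theta>0$, and let $n\sim\theta N/\log_{1/p}N$ as $N\to\infty$. Then*
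$$\delta(N,n,p)=\begin{cases}N^{1/\theta-1+o(1)}, & \theta<1,\\[2pt] \exp\big(-N^{1-1/\theta+o(1)}\big), & \theta>1.\end{cases}$$
*The upper bounds hold without Assumption 1.1. The lower bounds are attained by models in which only one state offers a choice, between two actions.*

By monotonicity in $n$, the least order that guarantees a spread of at most $\varepsilon$ is therefore asymptotic to $N/\log_{1/p}N$. This holds for every fixed $\varepsilon>0$, and also for $\varepsilon=N^{-c}$ with fixed $c>0$. For $\varepsilon=\exp(-N^\alpha)$ with $0<\alpha<1$, the least order is larger by the factor $1/(1-\alpha)$, asymptotically. In contrast, zero spread requires $n=N-2$ in the worst case (Remark 4.2).

The closest earlier results concern deterministic transitions with integer rewards bounded by $W$. For these, Gaubert, Grand-Clément and Katz [7] show that order $O(\sqrt{N(1+\log W)})$ already implies Blackwell optimality; they attribute the one-player case to Mukherjee and Kalyanakrishnan. See also Allamigeon *et al.* [1]. The argument uses the bound of Borwein, Erdélyi and Kós [4] on the multiplicity of the zero at one of a polynomial. As noted in [7], it does not improve on $N-2$ for stochastic transitions. The works [1, 7] also estimate the discount factor above which discount optimal policies are $n$-discount optimal, which is a different question from ours. We know of no earlier determination of the worst-case spread.

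Our upper bound may be viewed as a counterpart of the bound in [4] for rational functions whose poles come from a stochastic matrix. Like [1], we use Veinott's comparison vector [13] and the matrix-forest theorem.

Section 2 proves the upper bounds. Sections 3 and 4 construct the extremal models. Section 5 gives the algorithm with early stopping, and Section 6 mentions what remains open. Logarithms without a base are natural.

## 2. THE UPPER BOUND

Assumption 1.1 is not used in this section. Let $P$ be a stochastic $N\times N$ matrix, and let $\zeta_1,\dots,\zeta_d$ be its eigenvalues different from one, repeated according to multiplicity. Thus $P$ has $N-d\ge1$ ergodic classes. For $x>0$ define
$$\nu(x)=\sum_{j=1}^d\frac{x}{x+1-\zeta_j}=x\operatorname{tr}\big((1+x)I-P\big)^{-1}-(N-d). \tag{2}$$
This is a smoothed count of the eigenvalues $\zeta_j$ within distance $x$ of one. We shall see that it can take the place of the number of states.

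**Lemma 2.1** *(i) The function $\nu$ is nonnegative and nondecreasing.*

*(ii) If the nonzero entries of $P$ are at least $p$, then for $0<x<x'$*
$$\nu(x)\log(x'/x)\le N\big(x'+\log(1/p)\big).$$

PROOF: The real polynomial $D(x)=\prod_j(x+1-\zeta_j)$ has all its roots in the open left half-plane, so its coefficients are positive. Hence $t\mapsto\log D(e^t)$ is nondecreasing and convex. Its derivative is $\nu(e^t)$. This proves (i), and gives
$$\nu(x)\log(x'/x)\le\log\big(D(x')/D(0)\big).$$

The matrix-forest theorem [5] states that
$$x^{N-d}D(x)=\det\big((1+x)I-P\big)=\sum_{\mathcal F}x^{\#\text{roots of }\mathcal F}\prod_{(i,j)\in\mathcal F}P_{ij},$$
where $\mathcal F$ ranges over the spanning forests of $S$ with edges directed towards the roots. A forest of positive weight has a root in each ergodic class. Let $K$ be the number of ways to select one state from each class.

Fix such a selection, and require the selected states to be roots. Each of the other $d$ states either is a root, with weight $x$, or chooses an outgoing edge, with total weight at most one. Hence $D(x')\le K(1+x')^d$. On the other hand, every state can reach a selected state. So some forest of positive weight has exactly the selected roots, and its weight is at least $p^d$. Hence $D(0)\ge Kp^d$, and (ii) follows. □

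The functions to be estimated may be very large on the unit circle. The next lemma, a standard type of estimate for the Nevanlinna characteristic, shows that their logarithms are moderate on average.

**Lemma 2.2** *Let $\Phi=Q_1/Q_2$, where $Q_1,Q_2$ are polynomials of degree at most $d$, $1\le d<N$, and $Q_2$ has no zeros in the open unit disc. Suppose that $|\Phi(\xi)|\le 1/(1-|\xi|)$ in the disc. Then the Poisson integral $U^+$ of the boundary values of $\log^+|\Phi|$ satisfies*
$$U^+(\lambda)\le\log\frac{6N}{1-\lambda},\qquad 0\le\lambda<1 .$$

PROOF: Write $\Phi\big((\lambda+\xi)/(1+\lambda\xi)\big)=\tilde Q_1(\xi)/\tilde Q_2(\xi)$, with polynomials of degree at most $d$ and $\tilde Q_2$ free of zeros in the open disc. Let $M(t)$ be the mean of $\log^+|\tilde Q_1/\tilde Q_2|$ on $|\xi|=t$. Then $U^+(\lambda)=M(1)$.

The function $V=\log\max(|\tilde Q_1|,|\tilde Q_2|)$ is subharmonic in the plane, and is at most $d\log|\xi|+O(1)$ at infinity. Its circular mean is therefore convex in $\log t$, with slope at most $d$. The circular mean of $\log|\tilde Q_2|$ is constant for $t\le1$. Since $\log^+|\tilde Q_1/\tilde Q_2|=V-\log|\tilde Q_2|$, we get
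$$M(1)\le M(t)+d\log(1/t),\qquad 0<t<1.$$
On $|\xi|=t$ we have
$$1-\Big|\frac{\lambda+\xi}{1+\lambda\xi}\Big|\ge\frac{(1-\lambda)(1-t)}{2}.$$
Taking $t=d/(d+1)$ gives $M(1)\le\log\big(2(d+1)/(1-\lambda)\big)+1$, which implies the claim. □

**Theorem 2.1** *Let $n\ge0$, let $f$ and $f'$ be $n$-discount optimal, and let $\nu$ be defined by $P=P(f)$. Suppose that $0<x\le1$ and*
$$0<\Gamma\le\frac x3\big(n-\nu(x)\big).$$
*Then for every $\lambda\in(0,1)$*
$$\|v^\lambda(f')-v^\lambda(f)\|_\infty\le36N^2\,T^3e^{-\Gamma T},\qquad T=\min\Big\{\frac1{1-\lambda},\,1+\frac1x\Big\}. \tag{3}$$
*If $\Gamma\ge3$, the right-hand side is at most $36N^2e^{-\Gamma}$.*

PROOF: Consider the comparison vector
$$\Delta(\lambda)=r(f')+\lambda P(f')v^\lambda(f)-v^\lambda(f)=(I-\lambda P(f'))\big(v^\lambda(f')-v^\lambda(f)\big).$$
Since $\|(I-\lambda P(f'))^{-1}\|_\infty=1/(1-\lambda)$, it suffices to bound $|\Phi(\lambda)|/(1-\lambda)$ for each component $\Phi\not\equiv0$ of $\Delta$.

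The Taylor coefficients of $\Delta$ at zero are $r(f')-r(f)$ and $P(f')P^{t-1}r(f)-P^tr(f)$ for $t\ge1$. Their entries lie in $[-1,1]$, so $|\Phi(\xi)|\le1/(1-|\xi|)$ in the unit disc.

By Cramer's rule, $\Phi(\lambda)\det(I-\lambda P)$ is a polynomial of degree at most $N$. The policies $f$ and $f'$ share $y_{-1},\dots,y_n$, so $\Phi$ vanishes at one to order at least $n+1$. Consequently
$$\Phi(\lambda)=\frac{(1-\lambda)^{n+1}Q(\lambda)}{\prod_{j=1}^d(1-\lambda\zeta_j)},\qquad \deg Q\le d-n-1 .$$

Replace every factor $\lambda-\alpha$ of $Q$ with $|\alpha|<1$ by $1-\bar\alpha\lambda$. We obtain
$$\Psi(\lambda)=c\,\frac{(1-\lambda)^{n+1}\prod_{k=1}^{d-n-1}(1-\lambda\alpha_k)}{\prod_{j=1}^d(1-\lambda\zeta_j)},\qquad|\alpha_k|\le1,$$
where some $\alpha_k$ may be zero. We have $|\Psi|=|\Phi|$ on the unit circle and $|\Psi|\ge|\Phi|$ inside it. The logarithm of the modulus of each factor is the Poisson integral of its boundary values. Hence $\log|\Psi|=U^+-U^-$, where $U^\pm\ge0$ are the Poisson integrals of $\log^\pm|\Phi|$.

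Now substitute $\lambda=1/(1+\rho)$, and regard $U^\pm$ as functions of $\rho>0$. The numerator and denominator of $\Psi$ both have $d$ factors, so the powers of $1+\rho$ cancel. Therefore
$$\rho\frac{d}{d\rho}\log|\Psi|=n+1+\sum_k\operatorname{Re}\frac{\rho}{\rho+1-\alpha_k}-\nu(\rho)\ge n+1-\nu(\rho). \tag{4}$$

By Harnack's inequality, a nonnegative harmonic function $U$ in the disc satisfies $|dU/d\lambda|\le2U/(1-\lambda^2)$ on $(0,1)$. In terms of
$$w=\frac{1-\lambda}{1+\lambda}=\frac{\rho}{2+\rho},$$
this reads $|dU/d\log w|\le U$. It follows that $|\rho\,dU/d\rho|\le U$, and that $wU$ is nondecreasing in $\rho$. The first fact and (4) give
$$U^+(x)+U^-(x)\ge n-\nu(x).$$

Let $\rho\ge x$, so that $T=1/(1-\lambda)$. Since $w(x)/w(\rho)\ge xT/3$, the second fact gives
$$U^+(\rho)+U^-(\rho)\ge\frac{xT}{3}\big(n-\nu(x)\big)\ge\Gamma T.$$
By Lemma 2.2,
$$\log|\Psi|\le2U^+(\rho)-\Gamma T\le2\log(6NT)-\Gamma T.$$
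Thus $|\Psi|/(1-\lambda)\le36N^2T^3e^{-\Gamma T}$.

Let now $\rho\le x$. By (4) and Lemma 2.1(i),
$$\rho\frac d{d\rho}\log\frac{|\Psi|}{1-\lambda}\ge n-\nu(x)>0 .$$
So $|\Psi|/(1-\lambda)$ is at most its value at $\rho=x$, which has just been bounded. This proves (3). Finally, $T^3e^{-\Gamma T}$ is decreasing on $[1,\infty)$ when $\Gamma\ge3$. □

**Corollary 2.1** *Suppose that the nonzero transition probabilities are at least $p\in(0,1]$, that $1\le n\le N$, and that $f$ is deterministic. Put $\beta=(N/n)\log(1/p)$. Then the hypothesis of Theorem 2.1 on $x$ and $\Gamma$ is satisfied by*
$$x_0=\frac{n\,p^{N/n}}{e^2N},\qquad \Gamma_0=\frac{n^2p^{N/n}}{23N(\beta+2)} . \tag{5}$$
*In particular, $\delta_n\le72N^2e^{-\Gamma_0}$ whenever $\Gamma_0\ge3$.*

PROOF: Lemma 2.1(ii) with $x'=n/N$ gives $\nu(x_0)(\beta+2)\le n(\beta+1)$. Hence $n-\nu(x_0)\ge n/(\beta+2)$, and it remains to note that $3e^2<23$. To bound $\delta_n$, compare both policies with a deterministic Blackwell optimal policy. □

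PROOF OF THE UPPER BOUNDS IN THEOREM 1.1: We have $x_0=N^{-1/\theta+o(1)}$ and $\Gamma_0=N^{1-1/\theta+o(1)}$. For $\theta>1$ the claim follows from Corollary 2.1.

For $\theta<1$, fix $\eta\in(0,1)$ and put $T_0=N^\eta/\Gamma_0$. For large $N$ we have $T_0\le1/x_0$. If $1/(1-\lambda)\le T_0$, any two values differ by at most $T_0$, because the rewards lie in $[0,1]$. Otherwise $T_0\le T\le1+1/x_0$, and the bound (3) is at most $N^{O(1)}\exp(-N^\eta)$. Hence $\delta_n\le N^{1/\theta-1+\eta+o(1)}$ for every such $\eta$. □

## 3. THE SIGNAL BLOCK

The extremal model has two main parts. The first, the *signal block*, has only $o(N)$ states. Its value is substantial at one discount factor, but exponentially small in a complex neighbourhood of $\lambda=1$. The second part occupies almost all the states, and uses exponentially small rewards to cancel the first $n+2$ Taylor coefficients of that value at $\lambda=1$.

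The signal block realizes prescribed complex poles by a Markov chain, as is done for another purpose by Lehrer, Solan and Solan [8]. We place the poles on two rays and use the classical asymptotics of canonical products with such zeros [9].

Let $p$, $\theta$ and $n$ be as in Theorem 1.1. For the moment we allow rewards in $[-1,1]$. Fix $\kappa\neq0$ with $1-1/\theta<\kappa<1$. Then fix $\gamma$, $\phi$ and an integer $\mu$ such that
$$1<\gamma<\min\{2,\ \kappa+1/\theta\},\qquad \pi-\frac{\gamma\pi}2<\phi<\frac\pi2-\frac\pi\mu . \tag{6}$$
Positive constants $c,C$ may depend on these choices and on $p,\theta$. The number $N$ is always assumed large. Put
$$\sigma=N^\kappa,\qquad m=\Big\lceil\frac n{\sqrt{\log N}}\Big\rceil,\qquad L=\lceil(5+|\kappa|)\log_2N\rceil,\qquad J=\{k\in\mathbb Z:\sigma<k\le m\}.$$
Note that $|J|\sim m$.

Let $\omega=e^{-2\pi\mathrm i/\mu}$. Since $\arg(1-\omega)=\pi/2-\pi/\mu>\phi>0$, we can write $e^{\mathrm i\phi}=b+a(1-\omega)$ with $a,b>0$. For $k\in J$, let $a_k$ and $b_k$ be $a\sigma k^{-\gamma}$ and $b\sigma k^{-\gamma}$, rounded up to multiples of $2^{-L}$. We have $\sigma k^{-\gamma}\le\min(\sigma,\sigma^{1-\gamma})\to0$, so $a_k+b_k<1$. Define
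$$s_k=b_k+a_k(1-\omega)=\sigma\big(k^{-\gamma}e^{\mathrm i\phi}+O(N^{-5})\big) \tag{7}$$
and
$$F(u)=\frac1u\prod_{k\in J}\frac{u^2}{(u+s_k)(u+\bar s_k)}=\sum_{k\in J}\Big(\frac{c_k}{u+s_k}+\frac{\bar c_k}{u+\bar s_k}\Big). \tag{8}$$
Here $c_k=\prod_s(1-s/s_k)^{-1}$, where $s$ runs over the numbers $s_j,\bar s_j$ ($j\in J$) other than $s_k$. These coefficients will serve as rewards, so we need to bound them.

**Lemma 3.1** *There is $C_1\ge1$ such that $|c_k|\le C_1k^{-2}N^{4\lfloor\sigma\rfloor}$ for all $k\in J$.*

PROOF: The points $k^{-\gamma}e^{\pm\mathrm i\phi}$ with $k\le m$ have moduli and mutual distances at least $N^{-3}$. So the error term in (7) changes each of the fewer than $2N$ factors of $c_k$ by a factor $1+O(N^{-2})$. We may therefore ignore it. Then
$$|c_k|^{-1}=2\sin\phi\;\exp\sum_{j\in J\setminus\{k\}}G(j/k),$$
where
$$G(t)=\log|1-t^{-\gamma}|+\log|1-t^{-\gamma}e^{-2\mathrm i\phi}| .$$
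For $t>1$ we have $G(t)\le\log(1-t^{-2\gamma})<0$. For $1\le j\le\sigma$ we have $G(j/k)\le2\log(1+m^\gamma)\le4\log N$. Hence
$$\sum_{j\in J\setminus\{k\}}G(j/k)\ge\Sigma_k-4\lfloor\sigma\rfloor\log N,\qquad\Sigma_k=\sum_{j\ge1,\ j\ne k}G(j/k).$$
Each $\Sigma_k$ is finite and does not depend on $N$.

The function $G$ is integrable on $(0,\infty)$ and continuous away from $1$. It is monotone near $0$, near $\infty$, and on each side of $1$. Therefore the Riemann sums $\Sigma_k/k$ converge to $\int_0^\infty G$. We use the classical formula
$$\int_0^\infty\log|1+e^{\mathrm i\psi}t^{-\gamma}|\,dt=\frac{\pi\cos(\psi/\gamma)}{\sin(\pi/\gamma)},\qquad|\psi|\le\pi,$$
with $\psi=\pi$ and $\psi=\pi-2\phi$. It gives
$$\int_0^\infty G(t)\,dt=\frac{2\pi}{\sin(\pi/\gamma)}\cos\frac{\pi-\phi}\gamma\,\cos\frac\phi\gamma ,$$
which is positive by (6). Thus $\Sigma_k\ge2\log k-C$ for all $k\ge1$, and the lemma follows. □

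We now realize $F$ by a chain that only tosses fair coins.

*The rings.* For each $k\in J$ take marked states $(k,j)$, $j\in\mathbb Z/\mu\mathbb Z$. From $(k,j)$ the chain tosses $L$ coins, one per step, and reads them as the binary digits of an integer $X\in[0,2^L)$. After exactly $L$ steps:

- it is at $(k,j+1)$ if $X<2^La_k$;
- it has just left the block if $2^La_k\le X<2^L(a_k+b_k)$;
- it is back at $(k,j)$ otherwise.

The chain needs to remember only the number of tosses made, and whether the digits so far are below, equal to or above the leading digits of each threshold. This takes at most $9L$ states per marked state. We keep only those that can be reached.

*The entrance.* By Kraft's inequality there is a binary prefix code with word lengths $\lceil2\log_2k\rceil+1$, $k\in J$. Pad its words with zeros to length $L$, and identify the leaf of the $k$-th word with $(k,0)$. The block is entered at the root of the resulting tree. The chain descends the tree, tossing a coin at each vertex that has two children. It reaches $(k,0)$ at time $L$ with some probability $q_k\ge1/(4k^2)$.

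*The rewards.* Put $B=8C_1N^{4\lfloor\sigma\rfloor}$. The reward at $(k,j)$ is $2\operatorname{Re}(c_k\omega^j)/(Bq_k)$, which lies in $[-1,1]$ by Lemma 3.1. All other rewards in the block are zero.

The block has $N_1\le(9\mu+1)mL=o(N)$ states. Assign the number $\omega^j$ to $(k,j)$, and zero to the outside of the block. One round of $L$ steps in ring $k$ multiplies the expectation of this number by $1-a_k-b_k+a_k\omega=1-s_k$. By (8), the expected discounted reward collected from the root until the exit is therefore
$$W(\lambda)=\frac1B\sum_{k\in J}\sum_{t\ge0}\lambda^{L(t+1)}\,2\operatorname{Re}\big(c_k(1-s_k)^t\big)=\frac1B\,F(\lambda^{-L}-1).$$

**Lemma 3.2** *(i) If $\tau=N^{1/\theta+o(1)}$, then $W$ is analytic and satisfies $|W|\le e^{-3n}$ in the complex disc $|1-\lambda|\le1/\tau$.*

*(ii) Define $\lambda_0\in(0,1)$ by $\lambda_0^{-L}-1=\min(\sigma,1)$. Then $1-\lambda_0$ is of order $\min(\sigma,1)/L$, and*
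$$W(\lambda_0)\ge\begin{cases}cN^{-\kappa},&\kappa<0,\\ \exp(-CN^\kappa\log N),&\kappa>0.\end{cases}$$

PROOF: (i) In the disc, $u=\lambda^{-L}-1$ satisfies $|u|\le N^{-1/\theta+o(1)}$. On the other hand, $|s_k|\ge\frac12N^{\kappa-\gamma}$, and $\kappa-\gamma>-1/\theta$ by (6). Hence $F(u)$ is a product of $2|J|-1$ factors $u/(u+s)$, each of modulus at most $N^{-c}$, and one factor $1/(u+s)$, of modulus at most $N^C$. Since $|J|\log N\sim n\sqrt{\log N}$, the bound follows.

(ii) For $u>0$,
$$F(u)=\frac1u\prod_{k\in J}|1+s_k/u|^{-2}\ge\frac1u\exp\Big(-\frac2u\sum_{k\in J}|s_k|\Big)\ge\frac1u e^{-C\sigma/u},$$
because $\gamma>1$. Take $u=\min(\sigma,1)$, and note that $B$ is constant when $\kappa<0$. The order of $1-\lambda_0$ is immediate from its definition. □

## 4. THE LOWER BOUND

The remaining states are arranged in copies of the familiar success-run chain, which we call *ladders*. A ladder has
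$$\ell=\Big\lfloor\frac{N-N_1-2}{n+3}\Big\rfloor\sim\frac1\theta\log_{1/p}N$$
states, and is entered at the first one. From each state the chain advances with probability $p$, and falls back to the first state with probability $1-p$. An advance from the last state leaves the ladder.

The generating function $z=z(\lambda)$ of the time spent in a ladder satisfies
$$z=(p\lambda)^\ell+z(1-p)\lambda\sum_{j=0}^{\ell-1}(p\lambda)^j.$$
Solving this equation, we get
$$\frac1z-1=(1-\lambda)\sum_{k=1}^\ell(p\lambda)^{-k}. \tag{9}$$
The mean time is $\tau=\sum_{k=1}^\ell p^{-k}=N^{1/\theta+o(1)}$.

The *correcting block* consists of $n+2$ ladders in series, numbered $0,\dots,n+1$. Every state of ladder $k$ has the same reward $e_k$. The expected discounted reward collected in this block is
$$\widetilde W(\lambda)=\frac{1-z}{1-\lambda}\sum_{k=0}^{n+1}e_kz^k .$$

**Lemma 4.1** *For large $N$ there are real rewards $|e_k|\le e^{-n/2}$ such that $W+\widetilde W$ vanishes at $\lambda=1$ to order at least $n+2$.*

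PROOF: Put $\lambda=1-\xi/\tau$ and $Y=1-z$. Since $\ell/\tau\to0$, the right-hand side of (9) tends to $\xi$ as $N\to\infty$, uniformly on $|\xi|\le1/2$. Hence $Y\to\xi/(1+\xi)$ uniformly on this disc. The limit has one zero in the disc, and has modulus at least $1/3$ on its boundary.

By Rouché's theorem, for large $N$ every $Y$ with $|Y|<0.3$ has exactly one preimage $\xi(Y)$ in $|\xi|<1/2$, counted with multiplicity. The function $\xi(Y)$ is analytic, is real for real $Y$, and vanishes at zero. So
$$R(Y)=\frac{(1-\lambda)W(\lambda)}{Y},\qquad\lambda=1-\frac{\xi(Y)}\tau,$$
is analytic on $|Y|\le1/4$. By Lemma 3.2(i) it is bounded there by $e^{-3n}$. Its Taylor coefficients $R_k$ are therefore real and satisfy $|R_k|\le4^ke^{-3n}$.

Define the rewards by the polynomial identity
$$\sum_{k=0}^{n+1}e_kz^k=-\sum_{k=0}^{n+1}R_k(1-z)^k .$$
Then $|e_k|\le8^{n+2}e^{-3n}\le e^{-n/2}$. Near $\lambda=1$,
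$$W+\widetilde W=\frac Y{1-\lambda}\sum_{k\ge n+2}R_kY^k=O\big((1-\lambda)^{n+2}\big).\qquad\square$$

PROOF OF THE LOWER BOUNDS IN THEOREM 1.1: To the two blocks add states $o$ and $o'$, one more ladder, called the *return ladder*, and a deterministic path of $j\ge0$ states. Choose $j$ so that there are exactly $N$ states. All these additions have zero rewards. The transitions are as follows.

- From $o'$ the chain enters the signal block or the correcting block, each with probability $1/2$.
- The exits of both blocks lead to the return ladder, whose exit leads along the path to $o$.
- The state $o$ has two actions. The first leads to $o'$. The second leads to $o'$ or to the return ladder, each with probability $1/2$.

Every stationary policy induces an irreducible chain. All nonzero transition probabilities belong to $\{p,1-p,1/2,1\}$, so they are at least $p$.

A stationary policy is described by the probability $t\in[1/2,1]$ of moving from $o$ to $o'$. Let $Z(\lambda)$ be the generating function of the passage time from $o'$ to the return ladder. Decomposing at the first return to $o$, we obtain
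$$v_o^\lambda(t)=\frac{t\lambda^2(W+\widetilde W)}{2M_t},\qquad M_t=1-\lambda^{j+1}z\,(tZ+1-t).$$
Note that $1-\lambda\le M_t\le1$. By Lemma 4.1, $v_o^\lambda(t)=O((1-\lambda)^{n+1})$ for every $t$.

From any other initial state, two policies agree until the chain hits $o$. Their values there consequently differ by no more than their values at $o$. It follows that all stationary policies share $y_{-1},\dots,y_n$, and so all of them are $n$-discount optimal.

Since $M_{1/2}-\frac12M_1=\frac12(1-\lambda^{j+1}z)$, we have
$$\big|v_o^\lambda(1)-v_o^\lambda(1/2)\big|=\frac{\lambda^2(1-\lambda^{j+1}z)\,|W+\widetilde W|}{4M_1M_{1/2}}\ge\frac{\lambda^2(1-z)}4\,|W+\widetilde W| .$$
Take $\lambda=\lambda_0$ from Lemma 3.2. Then $\lambda_0\to1$. Also $(1-\lambda_0)\tau\to\infty$, because $\min(\kappa,0)>-1/\theta$. By (9), $z(\lambda_0)\to0$. Finally,
$$|\widetilde W(\lambda_0)|\le\frac{e^{-n/2}}{1-\lambda_0}=o\big(W(\lambda_0)\big),$$
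because $\kappa<1$. So the two values differ by at least $(1/4-o(1))W(\lambda_0)$.

Replacing each reward $r$ by $(1+r)/2$ brings the rewards into $[0,1]$, preserves $n$-discount optimality, and halves the difference. Therefore $\delta(N,n,p)\ge W(\lambda_0)/9$ for large $N$. The parameter $\kappa$ may be taken arbitrarily close to $1-1/\theta$, and may be taken negative if $\theta<1$. Lemma 3.2(ii) now gives both lower bounds. □

**Remark 4.1** *The cutoff also occurs for the normalized values $(1-\lambda)v^\lambda$. For $\theta<1$ the two policies above have normalized values that differ by at least $c/\log N$ at $\lambda_0$.*

**Remark 4.2** *The classical order $N-2$ cannot be lowered if zero spread is required, even for $p=1/2$. Take a deterministic cycle on $0,\dots,N-1$, $N\ge3$, with rewards $(-1)^i\binom{N-1}{i}$. Give state $0$ a second action, with reward $1/2$, that moves to $0$ or $1$ with equal probabilities. Its comparison term against the cycle is*
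$$-\frac{(1-\lambda)^N}{2(1-\lambda^N)} .$$
*Thus the two deterministic policies have values that differ by exactly the order $(1-\lambda)^{N-2}$, and all policies are $(N-3)$-discount optimal. After an affine rescaling of the rewards, this shows that $\delta(N,N-3,p)>0$ for $p\le1/2$.*

*Some lower bound on the probabilities is also necessary. Replacing each $P$ in this example by $I+\epsilon(P-I)$ preserves $n$-discount optimality, and makes $\delta_{N-3}$ tend to infinity as $\epsilon\to0$.*

## 5. THE ALGORITHM WITH EARLY STOPPING

Theorem 2.1 involves the transition matrix of only one surviving policy, so its hypothesis can be tested during the computation. Let Assumption 1.1 hold, and let a tolerance $\varepsilon\in(0,1]$ be given.

**Algorithm:**

1. Set $n:=-1$.
2. Solve (1) and form the truncated sets $A_{n+1}(i)$. Choose any deterministic $f$ with $f(i)\in A_{n+1}(i)$.
3. If all these sets are singletons, or if $n=N-2$, stop. The policy $f$ is Blackwell optimal.
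4. If $n\ge1$, compute $\nu(x)$ for $P(f)$ by the trace formula (2), with $N-d=1$, at the points $x=2^{-k}$, $0\le k\le\log_2n$. Stop if one of them satisfies
$$\frac x3\big(n-\nu(x)\big)\ge\log\frac{36N^2}{\varepsilon}.$$
5. Increase $n$ by one and go to Step 2.

**Theorem 5.1** *The output $f$ satisfies $\|v^\lambda(f)-v^\lambda(f_*)\|_\infty\le\varepsilon$ for every Blackwell optimal stationary policy $f_*$ and every $\lambda\in(0,1)$. If the nonzero transition probabilities are at least a fixed $p\le1/2$, and $\varepsilon\ge N^{-c}$ for a fixed $c$, then the algorithm solves at most $(1+o(1))N/\log_{1/p}N$ programs.*

PROOF: If the algorithm stops at Step 3, then $f$ and $f_*$ have the same value. If it stops at Step 4, apply Theorem 2.1 with $\Gamma=\log(36N^2/\varepsilon)>3$.

For the second claim, fix $\theta>1$ and take $n\sim\theta N/\log_{1/p}N$. For large $N$, the numbers in (5) satisfy $\Gamma_0\ge2\log(36N^2/\varepsilon)$ and $x_0\ge2/n$. Hence Step 4 tests some $x\in(x_0/2,x_0]$. Since $\nu$ is nondecreasing, this point satisfies $\frac x3(n-\nu(x))\ge\Gamma_0/2$, and the algorithm stops. As $\theta>1$ was arbitrary, the claim follows. □

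The algorithm does not need to know $p$. By Theorem 1.1, no rule that runs the nested programs and then accepts an arbitrary surviving policy can give the same guarantee with an asymptotically smaller worst-case number of programs.

## 6. CONCLUSIONS

For rewards in $[0,1]$ and nonzero transition probabilities at least a fixed $p\le1/2$, the worst-case spread of the $n$-discount optimal policies drops from polynomially large to superpolynomially small at $n\sim N/\log_{1/p}N$. We have determined its exponents on both sides of this point. The programs beyond the cutoff may still be needed to identify a Blackwell optimal policy exactly, but together they have a vanishing effect on the value, uniformly in the discount factor.

The result is asymptotic, and the constants in the stopping rule have not been optimized. We have not determined the width of the transition at $\theta=1$. It would also be of interest to locate the cutoff for reversible models, since our extremal construction relies on complex eigenvalues.
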